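# Rare Events and Critical Moments in Cone-Constrained Zero-Sum Stochastic Linear-Quadratic Games with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the value of a cone-constrained zero-sum stochastic linear-quadratic game can move when its random terminal weight is changed on an event of small probability $\rho$. The state is scalar and is driven by one Brownian motion and a Poisson measure of finite intensity. The terminal weight takes values in an interval at whose endpoints uniform convexity–concavity holds. The other coefficients are bounded and deterministic, and those multiplying the controls in the noise terms and in the running cost are constant in time. A finite-dimensional static game decides the answer. If its saddle points do not act on the jumps, the worst-case change is $\rho^{\gamma_*+o(1)}$, and we give a formula for $\gamma_*\in(0,1]$. The equilibrium state then has all moments of order below $p_*=2/(1-\gamma_*)$. When $p_*<\infty$, the moment of order $p_*$ is infinite for a Baire-generic weight and an initial state of suitable sign. If the static saddle points do act on the jumps, the worst-case change does not tend to zero with $\rho$, and for a generic weight and a nonzero initial state no moment above two is finite. The moment estimate extends to random coefficients under a priori bounds on the ratio of the adjoint process to the state.

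## 1 Introduction

Fix $T>0$. Let $W$ be a scalar Brownian motion, and let $N$ be an independent Poisson random measure on $[0,T]\times U_0$ with intensity $\nu(dz)dt$, where $\nu(U_0)<\infty$. Write $\widetilde N$ for the compensated measure and $\mathbb F=\{\mathcal F_t\}$ for the augmented filtration of $(W,N)$. The state is the real-valued process

$$
\begin{aligned}
dX={}&(AX+B^\top u)\,dt+(CX+D^\top u)\,dW\\
&+\int_{U_0}\big(E(z)X_-+F(z)^\top u\big)\widetilde N(dt,dz),\qquad X(0)=x.
\end{aligned}\tag{1.1}
$$

The control $u=(u_1,u_2)$ takes values in $\Pi=\Pi_1\times\Pi_2$, where each $\Pi_i\subseteq\mathbb R^{m_i}$ is a nonempty closed convex cone. The set of predictable square-integrable $\Pi$-valued controls is denoted by $\mathcal U$. Player 1 chooses $u_1$ to minimize, and Player 2 chooses $u_2$ to maximize,

$$
J_G(x;u_1,u_2)=\mathbb E\Big[\int_0^T\big(QX^2+u^\top Ru\big)dt+GX(T)^2\Big].\tag{1.2}
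$$

This is the game of Tang, Li and Xiong [15]. Under a uniform convexity–concavity condition (UCC), they showed that it has a unique open-loop saddle point. We write $X^G$ for the equilibrium state and $V(x;G)$ for the value.

Fix $\alpha<\beta$. Let $\mathcal G$ be the set of $\mathcal F_T$-measurable weights with $\alpha\le G\le\beta$, which is complete in the $L^1$ metric. Define

$$
\mathfrak m(\rho)=\sup\big\{|V(x;G)-V(x;G')|:\ |x|=1,\ G,G'\in\mathcal G,\ \mathbb P(G\ne G')\le\rho\big\}.
$$

**Problem (RE).** Find the rate at which $\mathfrak m(\rho)$ decays as $\rho\downarrow0$, and find the orders $p$ for which $X^G$ has a finite $p$th moment for every $G\in\mathcal G$.

The two questions are linked, because the derivative of the value with respect to $G$ is $X^G(T)^2$. A rare event matters when the players' reactions concentrate the second moment of the state on it.

Cone-constrained stochastic linear-quadratic (SLQ) control with random coefficients was solved by Hu and Zhou [9] through a pair of extended Riccati equations. Hu, Shi and Xu [8] added jumps, and Ding, Wen, Xiong and Zhang [6] treated indefinite unconstrained problems with jumps. For zero-sum games, see Sun [14] and Zhang and Xu [17]. These works, like [15], construct square-integrable optimal states.

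For continuous processes, self-improving reverse Hölder inequalities are the standard way to gain some unspecified integrability; see Kazamaki [10]. Yong [16] asked when an $L^2$ solution of a coupled forward–backward equation is an $L^p$ solution. Meng and Yang [13] gave a positive answer when the forward diffusion depends weakly on the backward integrand. Li and Wei [12] obtained related estimates with jumps. The optimality system of (1.1)–(1.2) has no such small parameter in general.

Our answer is expressed through the static game on $\Pi$ with payoff

$$
v^\top M(c)v\pm2D^\top v,\qquad M(c)=R+c\Big(DD^\top+\int_{U_0}FF^\top\nu(dz)\Big).\tag{1.3}
$$

Let $\vartheta_\pm(c)$ be its saddle point and $h_\pm(c)$ its value. We call the dynamic game *separated* if $F^\top\vartheta_\pm=0$. Informally, the players' response to Brownian information then does not pass into the jump size.

The paper makes three contributions. First, for separated games with random coefficients satisfying (UCC), we prove moment estimates in an explicit range of $p$ (Theorem 4.1). This requires continuous deterministic bounds on the ratio of the adjoint process to the state, on whose range (1.3) is uniformly convex–concave. It covers all games for which [15] solves the Riccati system.

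Second, suppose that $A,B,C,E,Q$ are deterministic, that $D,F,R$ are deterministic and constant in time, and that (UCC) holds for $G\equiv\alpha$ and $G\equiv\beta$. Let $P_1^g(t)$ and $P_2^g(t)$ be the values on $[t,T]$ from the states $1$ and $-1$ when $G\equiv g$. For every such separated game, we prove that $\mathfrak m(\rho)=\rho^{\gamma_*+o(1)}$ and that the critical moment has order $p_*$, where

$$
\kappa=\max_{t\in[0,T],\,k=1,2}\int_{P_k^\alpha(t)}^{P_k^\beta(t)}|h_+(c)-h_-(c)|\,dc,\qquad
\gamma_*=e^{-\kappa/2},\qquad p_*=\frac2{1-\gamma_*}.\tag{1.4}
$$

Without constraints, $\kappa=0$ and $p_*=\infty$. With half-line constraints, every $p_*\in(2,\infty)$ occurs.

Third, every game in this class that is not separated has $\inf_{\rho>0}\mathfrak m(\rho)>0$. For a generic weight and $x\neq0$, its state has no moment above two. Thus the square integrability obtained in [15] cannot be improved in general.

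The form of (1.4) comes from planar quasiconformal theory. With $K=1/\gamma_*$, the numbers $1/K$ and $2K/(K-1)$ are Astala's exponents [2], which Leonetti and Nesi [11] applied to conductivity. Bañuelos and Osękowski [4] studied martingale counterparts. Our upper bound follows Bojarski's absorption argument for the Beltrami equation, with Burkholder's inequality [5] in place of the Beurling transform. The lower bound for separated games adapts Faraco's staircase laminates [7] and the category method of Astala, Faraco and Székelyhidi [3]. What we add is the identification of this structure in a cone-constrained game, the exact exponent of each individual game, and the dichotomy caused by jumps.

Section 2 collects the assumptions and two stability estimates. Section 3 relates the saddle point to the static game. Section 4 proves the moment estimate, and Section 5 solves Problem (RE).

## 2 Preliminaries

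We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The space $\mathcal S^2$ consists of adapted càdlàg processes whose supremum lies in $L^2$. The spaces $L^2_{\mathbb F}$ and $\mathcal L^{2,\nu}$ consist of predictable integrands that are square integrable for $d\mathbb P\,dt$ and $d\mathbb P\,dt\,\nu(dz)$, respectively.

Matrices of order $m_1+m_2$ are divided into blocks according to the players, and $\mathsf J=\operatorname{diag}(I_{m_1},-I_{m_2})$. We set $x_1=1$ and $x_2=-1$. The *slope* of $(x,y)\in\mathbb R^2$ is $y/x$. The symbol $\lesssim$ denotes an inequality up to a deterministic constant, and $\asymp$ denotes two such inequalities.

**Assumption 2.1.** The coefficients $A,B,C,D,E,F,Q,R$ are bounded and predictable, $R$ is symmetric, and $G$ is bounded and $\mathcal F_T$-measurable.

**Assumption 2.2 (UCC).** There is $\delta>0$ such that, for all unconstrained $u_1,u_2\in L^2_{\mathbb F}$,

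$$
J_G(0;u_1,0)\ge\delta\|u_1\|_{L^2_{\mathbb F}}^2,\qquad J_G(0;0,u_2)\le-\delta\|u_2\|_{L^2_{\mathbb F}}^2 .
$$

Both assumptions are in force throughout. Given $u$ and its state $X$, let $(Y,Z,\mathcal K)\in\mathcal S^2\times L^2_{\mathbb F}\times\mathcal L^{2,\nu}$ solve

$$
\begin{aligned}
dY&=-\Big(AY+CZ+\int_{U_0}E\mathcal K\,\nu(dz)+QX\Big)dt+Z\,dW+\int_{U_0}\mathcal K\,\widetilde N(dt,dz),\\
Y(T)&=GX(T).
\end{aligned}\tag{2.1}
$$

Half the gradient of $J_G$ at $u$ is

$$
\mathcal R[u]=BY+DZ+\int_{U_0}F\mathcal K\,\nu(dz)+Ru .
$$

By (UCC),

$$
\langle\mathsf J(\mathcal R[u]-\mathcal R[u']),u-u'\rangle_{L^2_{\mathbb F}}\ge\delta\|u-u'\|^2_{L^2_{\mathbb F}}.\tag{2.2}
$$

By [15, Theorems 3.1 and 3.2], the game has a unique open-loop saddle point. It is the unique $u\in\mathcal U$ such that

$$
\langle\mathsf J\mathcal R[u],v-u\rangle\ge0\quad\text{for all }v\in\Pi,\qquad d\mathbb P\,dt\text{-a.e.}\tag{2.3}
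$$

We call $(X,Y,Z,\mathcal K,u)$ *the solution* and put $S=(X,Y)$.

The proofs in [15] rest on (2.2) and apply unchanged on $[s,T]$ with an initial state $\zeta\in L^2(\mathcal F_s)$. Indeed, (UCC) passes to $[s,T]$ by extending controls by zero. Since $\Pi$ is a product of cones, (2.3) gives $u^\top\mathcal R[u]=0$. Itô's formula for $XY$ then shows that the value is $\mathbb E[\zeta Y(s)]$.

A quintuple $(\hat X,\hat Y,\hat Z,\hat{\mathcal K},\hat u)$ in the same spaces, with $\hat u\in\mathcal U$, is an *$\epsilon$-solution* if the following hold:

1. The integral forms of (1.1) and (2.1), written forward in time, hold up to additive errors of $\mathcal S^2$-norm at most $\epsilon$.
2. $\|\hat Y(T)-G\hat X(T)\|_2\le\epsilon$.
3. Inequality (2.3) holds at $\hat u$ with $\mathcal R$ replaced by a process within $L^2_{\mathbb F}$-distance $\epsilon$ of $B\hat Y+D\hat Z+\int F\hat{\mathcal K}\,d\nu+R\hat u$.

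**Lemma 2.1.** *Every $\epsilon$-solution satisfies*

$$
\|\hat X-X\|_{\mathcal S^2}+\|\hat Y-Y\|_{\mathcal S^2}+\|\hat u-u\|_{L^2_{\mathbb F}}\lesssim\epsilon .
$$

*The constant depends only on $T$, $\nu(U_0)$, $\delta$ and the bounds in Assumption 2.1.*

*Proof.* Subtract the additive errors from $\hat X$ and $\hat Y$, and apply the standard $L^2$ estimates for linear forward and backward equations. They show that $(\hat X,\hat Y,\hat Z,\hat{\mathcal K})$ is within $O(\epsilon)$ of the exact state and adjoint processes of $\hat u$. Hence $\langle\mathsf J(\mathcal R[\hat u]+r),u-\hat u\rangle\ge0$ for some $r$ with $\|r\|\lesssim\epsilon$. Adding (2.3) with $v=\hat u$ and using (2.2) gives $\delta\|\hat u-u\|\le\|r\|$. The linear estimates now give the bounds on $\hat X-X$ and $\hat Y-Y$. ∎

**Lemma 2.2.** *Let $G$ and $G'=G+H$ both satisfy (UCC), and fix an initial pair $(s,\zeta)$. The corresponding solutions and values satisfy*

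$$
\|X'-X\|_{\mathcal S^2}\lesssim\|HX(T)\|_2,\qquad
\big|V'-V-\mathbb E[HX(T)^2]\big|\lesssim\|HX(T)\|_2^2 .
$$

*If $H\ge0$, then $V'\ge V$.*

*Proof.* The solution for $G$ is a $\|HX(T)\|_2$-solution for $G'$. Lemma 2.1 gives the first bound, and the same bound for $u'-u$. The two saddle-point properties give

$$
V'\ge J_{G'}(u_1',u_2)\ge V+\mathbb E\big[H(X(T)+\chi)^2\big],
$$

where $\chi$ is the terminal state produced from zero by the control $(u_1'-u_1,0)$. In particular $\|\chi\|_2\lesssim\|HX(T)\|_2$. This proves the monotonicity and the lower half of the second bound. The upper half follows in the same way from $V'\le J_{G'}(u_1,u_2')$. ∎

We use two martingale inequalities, both for $p\ge2$. Burkholder's inequality [5] states that, for predictable $\phi,\psi$ with $|\phi|\le|\psi|$ and $\int_0^T\psi^2dt$ bounded,

$$
\Big\|\int_0^T\phi\,dW\Big\|_p\le(p-1)\Big\|\int_0^T\psi\,dW\Big\|_p .\tag{2.4}
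$$

Kunita's inequality [1, Theorem 4.4.23] and $\nu(U_0)<\infty$ imply that, for predictable $\phi\ge0$ and $\varepsilon\le1$,

$$
\Big\|\int_s^{s+\varepsilon}\!\!\int_{U_0}\phi(t)\,N(dt,dz)\Big\|_p\lesssim\varepsilon^{1/p}\Big\|\sup_{s<t\le s+\varepsilon}\phi(t)\Big\|_p .\tag{2.5}
$$

## 3 The static game and open-loop saddle points

Let $M$ be a symmetric matrix with $M_{11}\succeq\delta I_{m_1}$ and $M_{22}\preceq-\delta I_{m_2}$. For any vector $b$, the map $v\mapsto\mathsf J(Mv+b)$ is strongly monotone. Hence there is a unique $v=\mathsf S(M,b)\in\Pi$ with

$$
\langle\mathsf J(Mv+b),w-v\rangle\ge0\quad\text{for all }w\in\Pi .
$$

It is the saddle point of $v^\top Mv+2b^\top v$, and the saddle value is $b^\top v$. The map $\mathsf S$ is continuous. As a function of $b$, it is positively homogeneous and $\delta^{-1}$-Lipschitz.

**Assumption 3.1.** There is a compact interval $I$ such that, $d\mathbb P\,dt$-a.e., $M_{11}(c)\succeq\delta I_{m_1}$ and $M_{22}(c)\preceq-\delta I_{m_2}$ for all $c\in I$.

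This assumption is in force in Sections 3 and 4. In the setting of Section 5 it will follow from (UCC). For a sign $j=\pm$ and $c\in I$, define the bounded predictable processes

$$
\vartheta_j(c)=\mathsf S(M(c),jD),\qquad h_j(c)=jD^\top\vartheta_j(c).
$$

**Lemma 3.1.** *Fix $(\omega,t)$ and $j$. Suppose that $F^\top\vartheta_j(c_0)=0$ $\nu$-a.e. for some $c_0\in I$. Then $\ell(c)=1-h_j(c_0)(c-c_0)$ is bounded below on $I$ by a positive deterministic constant, and*

$$
\vartheta_j(c)=\frac{\vartheta_j(c_0)}{\ell(c)},\qquad h_j(c)=\frac{h_j(c_0)}{1-h_j(c_0)(c-c_0)},\qquad c\in I.\tag{3.1}
$$

*Proof.* Put $v=\vartheta_j(c_0)$. Since $F^\top v=0$, we have $M(c_0)v+jD=M(c)v+j\ell(c)D$. Therefore $v=\mathsf S(M(c),j\ell(c)D)$. If $\ell(c)=0$, then $v=0$, which forces $\ell\equiv1$, a contradiction. So $\ell>0$ on $I$, and homogeneity gives (3.1). Finally, $1/\ell(c)=1+h_j(c)(c-c_0)$ is bounded. ∎

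**Definition 3.1.** The game is *separated* if $F^\top\vartheta_+(c)=F^\top\vartheta_-(c)=0$, $d\mathbb P\,dt\,\nu(dz)$-a.e., for one $c\in I$, and hence for all.

For a separated game, let $\underline h(c)$ and $\overline h(c)$ be the essential infimum and supremum of $h_j(c)$ over $(\omega,t)$ and $j$. The right side of the second formula in (3.1) is increasing in $h_j(c_0)$. Hence $\underline h$ and $\overline h$ satisfy that formula too.

From now on we fix $c_0\in I$ and write

$$
e(h)=(h,\,1+c_0h),\qquad \lambda=Z-c_0D^\top u .
$$

**Lemma 3.2.** *Suppose that the solution from a deterministic initial pair $(s,x)$ almost surely remains in the set $\mathcal C=\{(y,cy):y\in\mathbb R,\ c\in I\}$.*

*(i) We have $|u|+|Z|+|\mathcal K(z)|\lesssim|X_-|+|\lambda|$ almost everywhere.*

*(ii) If the game is separated, then*

$$
dS=\lambda e(h)\,dW+b\,dt+\sigma\,dW+\int_{U_0}\Gamma(z)\,N(dt,dz),\tag{3.2}
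$$

*where $h$ is predictable with values in $[\underline h(c_0),\overline h(c_0)]$, $|b|\lesssim|X_-|+|\lambda|$, and $|\sigma|+|\Gamma|\lesssim|X_-|$.*

*(iii) Once $X$ reaches zero, the solution remains zero. If $x\ne0$, then with positive probability $xX(t)>0$ for all $t\in[s,T]$.*

*Proof.* The predictable set on which $S_-+(EX_-+F^\top u,\mathcal K)\notin\mathcal C$ contains no atom of $N$. By the compensation formula it is null. Thus

$$
Y_-+\mathcal K(z)=q(z)\big(X_-+E(z)X_-+F(z)^\top u\big)
$$

for some $I$-valued $q$, and so $|\mathcal K-qF^\top u|\lesssim|X_-|$. Consequently

$$
\mathcal R[u]=M_qu+\lambda D+r,\qquad M_q=R+c_0DD^\top+\int_{U_0}qFF^\top\nu(dz),\qquad |r|\lesssim|X_-| .
$$

We have $M(\min I)\preceq M_q\preceq M(\max I)$, so the diagonal blocks of $M_q$ satisfy the bounds of Assumption 3.1. By (2.3), $u=\mathsf S(M_q,\lambda D+r)$. This proves (i).

In a separated game, $M_q\vartheta_\pm(c_0)=M(c_0)\vartheta_\pm(c_0)$. Hence $\mathsf S(M_q,\lambda D)=|\lambda|\vartheta_j(c_0)$, where $j$ is the sign of $\lambda$. The Lipschitz property gives $\big|u-|\lambda|\vartheta_j(c_0)\big|\lesssim|X_-|$. With $h=h_j(c_0)$, it follows that

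$$
|D^\top u-\lambda h|+|Z-\lambda(1+c_0h)|+|F^\top u|+|\mathcal K|\lesssim|X_-| .
$$

This proves (ii).

At the first zero of $X$ we also have $Y=0$. Setting all five processes to zero afterwards produces another solution, so zero is absorbing by uniqueness.

Now let $\tau$ be the first jump time of $N$ after $s$. Before $\tau$ we can write $dS=\tilde b\,dt+\Sigma\,dW$ with $\Sigma=(CX+D^\top u,Z)$. Since $|\lambda|\lesssim|S|+|\Sigma|$, part (i) gives $|\tilde b|\lesssim|S|+|\Sigma|$. The function $w(t)=\mathbb E[|S(t)|^2\mathbf 1_{\{t<\tau\}}]$ therefore satisfies

$$
w'(t)=\mathbb E\Big[\mathbf 1_{\{t<\tau\}}\big(2\langle S,\tilde b\rangle+|\Sigma|^2-\nu(U_0)|S|^2\big)\Big]\ge-C_0w(t)
$$

for some constant $C_0$. So $w(T)>0$ when $x\ne0$. On the event $\{\tau>T,\ S(T)\ne0\}$, the state is continuous and never vanishes. ∎

## 4 Higher moments under random coefficients

Given continuous deterministic functions $\alpha_k\le\beta_k$ from $[0,T]$ to $I$, define the sectors

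$$
\mathcal C_k(t)=\{(y,cy):\ x_ky\ge0,\ \alpha_k(t)\le c\le\beta_k(t)\},\qquad k=1,2 .
$$

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let the game be separated. Suppose that almost surely $S(t)\in\mathcal C_1(t)\cup\mathcal C_2(t)$ for all $t$. Set*

$$
\kappa=\max_{t,k}\int_{\alpha_k(t)}^{\beta_k(t)}\big(\overline h(c)-\underline h(c)\big)\,dc .
$$

*Then, for $2\le p<2/(1-e^{-\kappa/2})$, where the upper limit is $\infty$ if $\kappa=0$,*

$$
\mathbb E\Big[\sup_{t\le T}|X(t)|^p+\Big(\int_0^T|u|^2dt\Big)^{p/2}\Big]\lesssim|x|^p.\tag{4.1}
$$

*The constant is the same for all weights $G$ that satisfy these hypotheses with the same sectors.*

*Proof.* The condition on $p$ is equivalent to $(p-1)\tanh(\kappa/4)<1$. Choose $\kappa'>\kappa$ such that $\theta=\tanh(\kappa'/4)$ still satisfies $(p-1)\theta<1$.

*Step 1: coordinates.* For $h'<\underline h(c_0)$ and $h''>\overline h(c_0)$, define the linear forms

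$$
\xi(x,y)=x-h'(y-c_0x),\qquad \eta(x,y)=x-h''(y-c_0x).\tag{4.2}
$$

Take $h'$ and $h''$ close to $\underline h(c_0)$ and $\overline h(c_0)$. By Lemma 3.1, $\xi(1,c)$ and $\eta(1,c)$ are positive on $I$, and

$$
\frac d{dc}\log\frac{\xi(1,c)}{\eta(1,c)}=\frac{h''}{1-h''(c-c_0)}-\frac{h'}{1-h'(c-c_0)}\tag{4.3}
$$

is uniformly close to $\overline h(c)-\underline h(c)$.

By the uniform continuity of $\alpha_k$ and $\beta_k$, the following then holds on every sufficiently short interval $[s,s+\varepsilon]$. On the union of the sectors $\mathcal C_k(t)$ over this interval, with the origin removed, $\log(\xi/\eta)$ oscillates by at most $\kappa'$. Choose $\mu_k>0$ with $|\log(\mu_k\xi/\eta)|\le\kappa'/2$ there. We have $\mu_k\asymp1$, uniformly in $s$ and $\varepsilon$.

Put $f_k=\mu_k\xi-\eta$ and $g_k=\mu_k\xi+\eta$. On that union of sectors,

$$
|f_k|\le\theta|g_k|,\qquad |g_k(x,y)|\asymp|x| .\tag{4.4}
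$$

For $h\in[h',h'']$ we have $\xi(e(h))=h-h'\ge0$ and $\eta(e(h))=h-h''\le0$. Hence

$$
|g_k(e(h))|\le f_k(e(h)),\qquad f_k(e(h))\gtrsim1 .\tag{4.5}
$$

*Step 2: the estimate on a short interval.* Let $f$ equal $f_1$ on $\{x\ge0\}$ and $f_2$ on $\{x<0\}$, and define $g$ likewise. Let $k(t)$ be the index selected in this way by $X(t-)$. With $h$ as in (3.2), put

$$
L^f(t)=\int_s^t\lambda f_{k(r)}(e(h))\,dW(r),\qquad L^g(t)=\int_s^t\lambda g_{k(r)}(e(h))\,dW(r).
$$

Assume that $X(s)\in L^p$. Let $\tau_n$ be the first time $t\ge s$ at which $|X(t)|\ge n$ or $\int_s^t\lambda^2dr\ge n$, capped at $s+\varepsilon$. Since $|\Delta X|\lesssim|X_-|$, the quantity

$$
a_n=\Big\|\sup_{[s,\tau_n]}|X|\Big\|_p+\Big\|\Big(\int_s^{\tau_n}\lambda^2dt\Big)^{1/2}\Big\|_p
$$

is finite.

By Lemma 3.2(iii), $X$ cannot cross zero between jumps of $N$. At a jump, $f(S)$ and $g(S)$ change by $O(|X_-|)$, whether or not the sign changes. Thus (3.2) gives

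$$
f(S(t))=f(S(s))+L^f(t)+r^f(t),\qquad g(S(t))=g(S(s))+L^g(t)+r^g(t),
$$

where $r^f$ and $r^g$ collect the terms containing $b$, $\sigma$ and the jumps. We estimate these three terms by Cauchy–Schwarz, the Burkholder–Davis–Gundy (BDG) inequality and (2.5), respectively. This yields

$$
\Big\|\sup_{[s,\tau_n]}\big(|r^f|+|r^g|\big)\Big\|_p\lesssim\varepsilon^{1/p}a_n .
$$

Put $b_n=\|X(s)\|_p+\varepsilon^{1/p}a_n$. By (4.4), and then by (4.5) and (2.4),

$$
\|L^f(\tau_n)\|_p\le\theta\|L^g(\tau_n)\|_p+O(b_n)\le\theta(p-1)\|L^f(\tau_n)\|_p+O(b_n).
$$

Since $\theta(p-1)<1$, both martingales have $L^p$-norm $O(b_n)$.

Doob's inequality for $L^g$ and (4.4) now bound the first term of $a_n$ by $O(b_n)$. The BDG inequality for $L^f$ and (4.5) do the same for the second term. Hence $a_n\lesssim\|X(s)\|_p+\varepsilon^{1/p}a_n$, with a constant independent of $n$, $s$ and $\varepsilon$.

Fix $\varepsilon$ small enough to absorb the last term, and let $n\to\infty$. Iterating over finitely many intervals and using Lemma 3.2(i) proves (4.1). ∎

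**Corollary 4.1.** *Under the hypotheses of [15, Theorem 5.1], with the constants $K,\bar c,\bar\delta$ used there, (4.1) holds for*

$$
2\le p<\frac2{1-(1+K\bar c/\bar\delta)^{-1/2}} .
$$

*Proof.* Those hypotheses give (UCC), the identities $F_2=0$, $R_{12}=0$, $D_1D_2^\top=0$, and

$$
R_{11}\succeq\underline\delta I_{m_1},\qquad R_{22}\preceq-(\bar\delta+K\bar c)I_{m_2},\qquad \underline\delta I_{m_2}\preceq D_2D_2^\top\preceq\bar cI_{m_2}
$$

for some $\underline\delta>0$. Theorem 5.1 of [15] and the proof of its Theorem 4.1 give $Y=P_1X^+-P_2X^-$ with $0<P_k\le K$. We may therefore take $[\alpha_k,\beta_k]=I=[0,K]$.

Since $D_2\ne0$, we have $D_1=0$. The matrix $M(c)$ is block diagonal, so the first block of $\vartheta_\pm$ vanishes and the game is separated. Moreover,

$$
0\le h_\pm(c)\le\frac{\bar c}{\bar\delta+(K-c)\bar c}.
$$

Integration gives $\kappa\le\log(1+K\bar c/\bar\delta)$. ∎

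## 5 Exact exponents

**Assumption 5.1.** The coefficients $A,B,C,E,Q$ are deterministic. The coefficients $D,F,R$ are deterministic and independent of $t$. Condition (UCC) holds for $G\equiv\alpha$ and for $G\equiv\beta$.

Since $J_G$ is monotone in $G$, (UCC) then holds on all of $\mathcal G$ with a single $\delta$. For $g\in[\alpha,\beta]$, let $X^{t,k,g}$ and $P_k^g(t)$ be the state and the value from $(t,x_k)$ when $G\equiv g$. In this section the sectors $\mathcal C_k(t)$ are defined by $\alpha_k=P_k^\alpha$ and $\beta_k=P_k^\beta$.

**Proposition 5.1.** *Let Assumptions 2.1 and 5.1 hold.*

*(i) For $G\equiv g$, the solutions from $(t,\pm1)$ are independent of $\mathcal F_t$. The solution from $(t,\zeta)$ has $X=\zeta^+X^{t,1,g}+\zeta^-X^{t,2,g}$ and $Y(t)=P_1^g(t)\zeta^+-P_2^g(t)\zeta^-$.*

*(ii) The maps $t\mapsto P_k^g(t)$ and $t\mapsto X^{t,k,g}(T)\in L^2$ are continuous.*

*(iii) For $G\in\mathcal G$, every solution almost surely satisfies $S(t)\in\mathcal C_1(t)\cup\mathcal C_2(t)$ for all $t$.*

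*(iv) Assumption 3.1 holds with $I=[\min_{t,k}\alpha_k(t),\max_{t,k}\beta_k(t)]$.*

*(v) The map $g\mapsto P_k^g(t)$ is strictly increasing.*

*Proof.* (i) Solve the system in the filtration generated by the increments of the noise after $t$. By uniqueness, this is also the solution in $\mathbb F$. The system is preserved under multiplication by nonnegative $\mathcal F_t$-measurable variables and under pasting on disjoint events of $\mathcal F_t$. This gives the formulas.

(ii) Let $t<t'$. Extend the solution from $(t',x_k)$ to $[t,t']$ by keeping $S$ constant and setting $u$, $Z$ and $\mathcal K$ to zero. The result is an $O(\sqrt{t'-t})$-solution from $(t,x_k)$, so Lemma 2.1 applies.

(iii) For $O\in\mathcal F_t$, multiplying the solution by $\mathbf 1_O$ gives the solution from $(t,\mathbf 1_OX(t))$. Its value is $\mathbb E[\mathbf 1_OX(t)Y(t)]$. By (i) and the monotonicity in Lemma 2.2, at time $t$ we have almost surely

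$$
\alpha_1(X^+)^2+\alpha_2(X^-)^2\le XY\le\beta_1(X^+)^2+\beta_2(X^-)^2 .
$$

By uniqueness, $Y(t)=0$ on $\{X(t)=0\}$. Right-continuity and (ii) give the assertion simultaneously for all $t$.

(iv) Fix $t>0$, $k$ and $v\in\mathbb R^{m_1}$. Let $u^*$ be the saddle point from $(t,x_k)$ for $G\equiv\alpha$. Start from the state zero, take $u_2=0$, and use the unconstrained control

$$
u_1=\varepsilon^{-1/2}v\,\mathbf 1_{(t-\varepsilon,t]}+x_kX(t)\,u_1^*\,\mathbf 1_{(t,T]} .
$$

By linearity and independence, the cost after $t$ is $\mathbb E[X(t)^2]$ times the cost of $(u_1^*,0)$ from $(t,x_k)$. The latter cost is at most $\alpha_k(t)$. As $\varepsilon\to0$,

$$
\mathbb E[X(t)^2]\to(D_1^\top v)^2+\int_{U_0}(F_1^\top v)^2\nu(dz),
$$

and the cost before $t$ tends to $v^\top R_{11}v$. Thus (UCC) gives $v^\top M_{11}(\alpha_k(t))v\ge\delta|v|^2$. The same argument for Player 2 gives $M_{22}(\beta_k(t))\preceq-\delta I_{m_2}$. The case $t=0$ follows by continuity. Since $M(c)$ is nondecreasing in $c$, this proves (iv).

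(v) By Lemma 2.2, the derivative in $g$ is $\mathbb E[X^{t,k,g}(T)^2]$. This is positive by Lemma 3.2(iii). ∎

**Theorem 5.1.** *Let Assumptions 2.1 and 5.1 hold.*

*(a) Suppose that the game is separated, and define $\kappa,\gamma_*,p_*$ by (1.4). Then (4.1) holds uniformly in $G\in\mathcal G$ for $2\le p<p_*$. For every $\gamma\in(0,\gamma_*)$,*

$$
\rho^{\gamma_*}\lesssim\mathfrak m(\rho)\lesssim\rho^\gamma,\qquad0<\rho\le1 .
$$

*If $\kappa>0$ and the maximum in (1.4) is attained at $(t_0,k)$, then, for the initial state $x_k$, the weights with $\mathbb E|X^G(T)|^{p_*}=\infty$ form a dense $G_\delta$ subset of $\mathcal G$.*

*(b) Suppose that the game is not separated. Then $\inf_{\rho>0}\mathfrak m(\rho)>0$. Moreover, let $x\ne0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be continuous with $\Phi(r)/r^2\to\infty$ as $r\to\infty$. Then the weights with $\mathbb E\,\Phi(|X^G(T)|)=\infty$ form a dense $G_\delta$ subset of $\mathcal G$.*

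The proof uses two constructions. Each modifies a given solution on a small event, starting in a short time window. We first choose the event and the window.

Let $\mathcal G^\circ$ be the dense set of weights that take values in a compact subinterval of $(\alpha,\beta)$. Fix $G_0\in\mathcal G^\circ$, $t_0\in[0,T]$ and $k$. Let $S^0$ be the solution for $G_0$ from $(0,x_k)$.

By Lemma 3.2(iii), $x_kX^0(t_0)>0$ with positive probability. On this event, $S^0(t_0)$ is an interior point of $\mathcal C_k(t_0)$. This follows from Proposition 5.1(iii), applied to the smaller interval of weights, together with part (v). Choose a compact set $\mathcal D\subset\operatorname{int}\mathcal C_k(t_0)$ whose interior contains $S^0(t_0)$ with positive probability.

For small $\varepsilon$, choose a window $[s,s+\varepsilon]\subset(0,T]$ with $s\to t_0$ as $\varepsilon\to0$. If $t_0=T$, take $s=T-\varepsilon$. The process $S^0$ is almost surely continuous at $t_0$, and $\mathcal F_s$ is atomless. Hence, for every sufficiently small $\pi>0$ and all small $\varepsilon$, there is an event $O$ with

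$$
O\in\mathcal F_s,\qquad\mathbb P(O)=\pi,\qquad S^0(s)\in\mathcal D\ \text{ on }O .
$$

Both constructions leave the weight unchanged off $O$. The approximate solution equals the original one off $O$ and before time $s$. Constants may depend on $G_0$ and $\pi$, but not on $\varepsilon$.

**Lemma 5.1.** *Let the game be separated, and let $\kappa>0$ be attained at $(t_0,k)$. There are $G_\varepsilon\in\mathcal G$ with $\mathbb P(G_\varepsilon\ne G_0)\le\pi$ such that, for the initial state $x_k$,*

$$
\liminf_{\varepsilon\to0}\mathbb P\big(|X^{G_\varepsilon}(T)|>r\big)\gtrsim r^{-p_*},\qquad r\ge1 .
$$

*Proof.* *Step 1: a staircase martingale.* Use (4.2) with $h'=\underline h(c_0)$ and $h''=\overline h(c_0)$. These are the two distinct numbers $h_\pm(c_0)$. By (4.3), after multiplying $\xi$ and $\eta$ by nonzero constants,

$$
\mathcal C_k(t_0)=\{\xi\ge\gamma_*\eta,\ \eta\ge\gamma_*\xi\}.
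$$

A displacement that changes only one of the coordinates $\xi,\eta$ is parallel to $e(h_+(c_0))$ or to $e(h_-(c_0))$.

Put $a=p_*/2=1/(1-\gamma_*)$, and fix an integer $n_0>a$. We define a discrete martingale starting from any point of $\mathcal D$. Each step has two destinations, whose probabilities are fixed by the martingale property. The martingale stops when it reaches the boundary of the sector.

Let $w$ be the larger coordinate of the starting point. In the first step, the other coordinate moves to $w$ or to $\gamma_*w$. The probability of the first alternative is bounded below on $\mathcal D$. It leads to the point $(n_0,n_0)$, in units of $w/n_0$. In these units, the later steps are

$$
\begin{aligned}
(n,n)&\longrightarrow(n+1,n)\quad\text{or}\quad(\gamma_*n,\,n),\\
(n+1,n)&\longrightarrow(n+1,n+1)\quad\text{or}\quad(n+1,\,\gamma_*(n+1)).
\end{aligned}
$$

In each line the second destination lies on the boundary. The probability of passing from $(n,n)$ to $(n+1,n+1)$ is

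$$
\frac n{n+a}\Big(1-\frac a{n+1}\Big)=1-\frac{p_*}n+O(n^{-2}).
$$

Thus $(n,n)$ is reached with probability $\asymp n^{-p_*}$, uniformly over starting points in $\mathcal D$. In particular the martingale stops almost surely. It is bounded in $L^2$ because $p_*>2$. The $x$-coordinate $X_\infty$ of its final position satisfies

$$
\mathbb P(|X_\infty|>r)\gtrsim r^{-p_*},\qquad r\ge1 .\tag{5.1}
$$

*Step 2: realization by admissible controls.* Divide the window into infinitely many consecutive intervals, one for each step. On $O$, start the martingale at $S^0(s)$.

Each increment has the form $\chi\,e(h_j(c_0))$, where the sign $j$ and the centered two-point law of $\chi$ are determined by the past. Realize $\chi$ as a nondecreasing step function of $j$ times the Brownian increment over the corresponding interval. Gaussian convolution preserves monotonicity, so Itô's formula gives $\chi=\int\hat\lambda\,dW$ over that interval, with $j\hat\lambda\ge0$. Orthogonality of the increments gives $\mathbb E\int_s^{s+\varepsilon}\hat\lambda^2dt\lesssim1$.

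On the window, set

$$
\hat u=|\hat\lambda|\vartheta_j(c_0),\qquad\hat Z=(1+c_0h_j(c_0))\hat\lambda,\qquad\hat{\mathcal K}=0,\qquad d\hat S=\hat\lambda\,e(h_j(c_0))\,dW .
$$

Then $d\hat X=D^\top\hat u\,dW$, $F^\top\hat u=0$ and $d\hat Y=\hat Z\,dW$. Moreover,

$$
D\hat Z+R\hat u=|\hat\lambda|\big(M(c_0)\vartheta_j(c_0)+jD\big).
$$

So (2.3) holds once the term $B\hat Y$ is removed. The terms containing $A,B,C,E,Q$ contribute errors of order $\sqrt\varepsilon$ in the sense of Section 2. For the time integrals of $B^\top\hat u$ and $C\hat Z$, this follows from Cauchy–Schwarz.

*Step 3: continuation.* At time $s'=s+\varepsilon$, the slope of $\hat S$ on $O$ equals $P_k^g(t_0)$ for an $\mathcal F_{s'}$-measurable $g\in\{\alpha,\beta\}$. Set $G_\varepsilon=g$ on $O$. Continue from $\hat X(s')$ with the exact solution for this weight.

This requires changing $\hat Y(s')$ by $(P_k^g(s')-P_k^g(t_0))\hat X(s')$, which tends to zero in $L^2$. We have therefore built an $o(1)$-solution for $G_\varepsilon$. By Lemma 2.1,

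$$
\|X^{G_\varepsilon}(T)-\hat X(T)\|_2\to0 .
$$

On $O$ we have $\hat X(T)=|\hat X(s')|\,X^{s',k,g}(T)$. For each of the two fixed values of $g$, the last factor is independent of $\mathcal F_{s'}$. It converges in $L^2$ to $X^{t_0,k,g}(T)$, which is not almost surely zero. Hence (5.1) gives $\mathbb P(|\hat X(T)|>2r)\gtrsim r^{-p_*}$ for $r\ge1$, uniformly for small $\varepsilon$. The lemma follows. ∎

**Lemma 5.2.** *Suppose that the game is not separated, and take $t_0=T$ and either $k$. Let $\Omega_\varepsilon$ be the event that $N$ has an atom in $(T-\varepsilon,T]$. There are $G_\varepsilon\in\mathcal G$ with $\mathbb P(G_\varepsilon\ne G_0)\le\pi$ such that, for the initial state $x_k$,*

$$
\liminf_{\varepsilon\to0}\mathbb E\big[X^{G_\varepsilon}(T)^2\,\mathbf 1_{\Omega_\varepsilon}\big]>0 .
$$

*Proof.* By Lemma 3.1 and compactness, there is a sign $j$ such that

$$
\iota=\min_{c\in[\alpha,\beta]}\int_{U_0}\big(F^\top\vartheta_j(c)\big)^2\nu(dz)>0 .
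$$

On $O$, let $c$ be the slope of $S^0(s)$, and put $\mathbf e=(h_j(c),1+ch_j(c))$. Since $\mathbf e$ is bounded and $\mathcal D$ is compact, there is a constant $a>0$ such that both points $S^0(s)\pm a\mathbf e$ lie in the interior of $\mathcal C_k(T)$. As in the preceding proof, write

$$
\chi=a\operatorname{sgn}\big(j(W(T)-W(s))\big)=\int_s^T\hat\lambda\,dW,\qquad j\hat\lambda\ge0 .
$$

On $O$ and for $t\in(s,T]$, define

$$
\hat u=|\hat\lambda|\vartheta_j(c),\qquad\hat Z=(1+ch_j(c))\hat\lambda,\qquad\hat{\mathcal K}=cF^\top\hat u,
$$

$$
\Xi(t)=\int_s^t\!\!\int_{U_0}F^\top\hat u\,\widetilde N(dr,dz),\qquad
\hat S(t)=S^0(s)+\mathbf e\int_s^t\hat\lambda\,dW+(1,c)\,\Xi(t).
$$

Then

$$
D\hat Z+\int_{U_0}F\hat{\mathcal K}\,\nu(dz)+R\hat u=|\hat\lambda|\big(M(c)\vartheta_j(c)+jD\big).
$$

So the two equations and (2.3) again hold up to errors of order $\sqrt\varepsilon$.

It remains to define the weight. On $O\setminus\Omega_\varepsilon$, let $G_\varepsilon$ be the slope of $S^0(s)+\chi\mathbf e$. The terminal error there is $(c-G_\varepsilon)\Xi(T)$. In the absence of jumps, $|\Xi(T)|\lesssim\int_s^T|\hat\lambda|dt$, and so

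$$
\|\Xi(T)\mathbf 1_{O\setminus\Omega_\varepsilon}\|_2\lesssim\sqrt\varepsilon .\tag{5.2}
$$

On $O\cap\Omega_\varepsilon$, let $G_\varepsilon=c$. The terminal error there is $\chi=\pm a$, and $\mathbb P(\Omega_\varepsilon)\lesssim\varepsilon$. Lemma 2.1 now gives $\|X^{G_\varepsilon}(T)-\hat X(T)\|_2\to0$.

The Itô isometry gives $\mathbb E[\mathbf 1_O\Xi(T)^2]\ge\pi a^2\iota$. By (5.2), this mass lies on $O\cap\Omega_\varepsilon$ up to $o(1)$. Finally, $\hat X(T)-\Xi(T)$ is bounded on $O$, and $\mathbb P(\Omega_\varepsilon)\to0$. Hence the lower limit in the statement is at least $\pi a^2\iota$. ∎

*Proof of Theorem 5.1.* *Upper bounds in (a).* The moment estimate follows from Theorem 4.1 and Proposition 5.1, because $\overline h-\underline h=|h_+-h_-|$. Let $|x|=1$ and $\mathbb P(G\ne G')\le\rho$, and put $H=G'-G$. By Lemma 2.2 and Hölder's inequality,

$$
|V(x;G')-V(x;G)|=\Big|\int_0^1\mathbb E\big[H\,X^{G+\theta H}(T)^2\big]d\theta\Big|\lesssim\rho^{1-2/p},\qquad2<p<p_* .
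$$

The exponent $1-2/p$ ranges over $(0,\gamma_*)$.

*Lower bounds for $\mathfrak m$.* We claim that, uniformly over $G\in\mathcal G$, $|x|=1$ and events $\Omega'\in\mathcal F_T$ with $\mathbb P(\Omega')\le\rho$,

$$
\mathfrak m(\rho)\gtrsim\mathbb E\big[X^G(T)^2\mathbf 1_{\Omega'}\big].\tag{5.3}
$$

Split $\Omega'$ according to whether $G\le(\alpha+\beta)/2$. One part $\Omega''$ carries at least half of the expectation. For $0<\theta\le(\beta-\alpha)/2$, one of the weights $G\pm\theta\mathbf 1_{\Omega''}$ belongs to $\mathcal G$. By Lemma 2.2, it changes the value by at least $(\theta-C_0\theta^2)\mathbb E[X^G(T)^2\mathbf 1_{\Omega''}]$, with $C_0$ independent of $G$ and $\Omega''$. A small fixed $\theta$ gives (5.3). We apply it in three cases.

- If the game is not separated, Lemma 5.2 and (5.3) give $\inf_{\rho>0}\mathfrak m(\rho)>0$.
- If it is separated and $\kappa>0$, then for small $\rho$ Lemma 5.1 supplies a weight $G$ and an event of probability $\rho$ on which $|X^G(T)|\gtrsim\rho^{-1/p_*}$. Hence $\mathfrak m(\rho)\gtrsim\rho^{1-2/p_*}=\rho^{\gamma_*}$. Monotonicity of $\mathfrak m$ extends this to all $\rho\le1$.
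- If it is separated and $\kappa=0$, fix $G$ and partition $\Omega$ into $\lceil1/\rho\rceil$ events of equal probability. Since $\mathbb E[X^G(T)^2]>0$, (5.3) gives $\mathfrak m(\rho)\gtrsim\rho$.

*Genericity.* By homogeneity we may take $x=x_k$. In case (a), put $\Phi(r)=r^{p_*}$.

By Lemma 2.2 and dominated convergence, $G\mapsto X^G(T)$ is continuous from $\mathcal G$ to $L^2$. By Fatou's lemma, the sets

$$
\mathcal G_n=\{G\in\mathcal G:\ \mathbb E\,\Phi(|X^G(T)|)>n\}
$$

are therefore open.

For $G_0\in\mathcal G^\circ$, the weights of Lemmas 5.1 and 5.2 satisfy $\|G_\varepsilon-G_0\|_1\le(\beta-\alpha)\pi$, where $\pi$ is arbitrarily small. So each $\mathcal G_n$ is dense, provided that $\mathbb E\,\Phi(|X^{G_\varepsilon}(T)|)\to\infty$. In case (a), this follows from Lemma 5.1 by applying Fatou's lemma to

$$
p_*\int_1^\infty r^{p_*-1}\,\mathbb P\big(|X^{G_\varepsilon}(T)|>r\big)\,dr .
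$$

In case (b), it follows from Lemma 5.2 and the inequality

$$
\mathbb E\big[X^{G_\varepsilon}(T)^2\mathbf 1_{\Omega_\varepsilon}\big]\le r^2\,\mathbb P(\Omega_\varepsilon)+\Big(\sup_{y>r}\frac{y^2}{\Phi(y)}\Big)\mathbb E\,\Phi(|X^{G_\varepsilon}(T)|),
$$

on letting first $\varepsilon\to0$ and then $r\to\infty$. Baire's theorem, applied to $\bigcap_n\mathcal G_n$, completes the proof. ∎

**Remark 5.1.** If $\Pi_1$ and $\Pi_2$ are linear subspaces, then $\vartheta_-=-\vartheta_+$ and $h_+=h_-$. Under Assumption 5.1, the critical order of moments is then $2$ or $\infty$. Intermediate values are caused by the asymmetry of the cones.

**Example 5.1.** Let $0<b<1$, and consider

$$
dX=(u_1+u_2)\,dW,\qquad J_G=\mathbb E\Big[\int_0^T(u_1^2-u_2^2)\,dt+GX(T)^2\Big],\qquad|G|\le b .
$$

Here $P_k^g\equiv g$. Without constraints, the saddle point is $(-Z,Z)$, so the equilibrium state is constant. For $\Pi_1=\Pi_2=[0,\infty)$, one finds

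$$
\vartheta_+(c)=\Big(0,\frac1{1-c}\Big),\qquad\vartheta_-(c)=\Big(\frac1{1+c},0\Big),\qquad h_+(c)-h_-(c)=\frac2{1-c^2}.
$$

Therefore

$$
\gamma_*=\frac{1-b}{1+b},\qquad p_*=1+\frac1b .
$$

For $b=1/2$, a change of the weight on an event of probability $\rho$ can move the value by order $\rho^{1/3}$, and the third moment of the state is generically infinite.

**Example 5.2.** The loss of moments in Theorem 5.1(b) can also be seen without a category argument. Let $\nu(U_0)=1$, $\Pi_1=\mathbb R$, $\Pi_2=\{0\}$ and $x=1$. Consider

$$
dX=u_1\big(dW+\widetilde N(dt,U_0)\big),\qquad J_G=\mathbb E\Big[GX(T)^2-\int_0^Tu_2^2\,dt\Big].
$$

Choose a deterministic $\phi\in L^2(0,T)$ with $\int_0^t|\phi|^pdr=\infty$ for all $t>0$ and $p>2$. Let $\tau$ be the exit time of $\int\phi\,dW$ from $(-1,1)$. Put

$$
\psi=\phi\mathbf 1_{[0,\tau]},\qquad P(t)=\exp\int_0^t\psi\,dW,\qquad G=P(T).
$$

Since $|\log G|\le1$, (UCC) holds. Itô's formula shows that

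$$
u_1=-\tfrac12\psi X_-,\qquad Y=PX,\qquad Z=-\mathcal K=\tfrac12\psi Y_-
$$

satisfy (2.1) and (2.3). The process $PX^2$ is a nonnegative local martingale, so $X$ is a square-integrable martingale and $u_1$ is admissible. For $p>2$, however,

$$
\mathbb E\sum_{t\le T}|\Delta X(t)|^p=2^{-p}\int_0^T|\phi(t)|^p\,\mathbb E\big[|X(t)|^p\mathbf 1_{\{t\le\tau\}}\big]dt=\infty,
$$

because the expectation inside the integral has lower limit at least $1$ as $t\downarrow0$. The BDG and Doob inequalities give $\mathbb E|X(T)|^p=\infty$ for every $p>2$.

**Remark 5.2.** Theorem 5.1(a) determines the exponent of $\mathfrak m$, but it does not decide whether the upper bound holds with $\gamma=\gamma_*$. Theorem 4.1 is shown to be sharp only under Assumption 5.1.
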